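\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}

\begin{document}
\title{A Parallelogram Proof of the Mistake Bound of the\\ Maximum Cosine Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Bshouty and
Haddad-Zaknoon~\cite{MCF} that the \emph{Maximum Cosine Perceptron}, or
\emph{MCP}, makes at most $(R/\gamma)^2$ mistakes on examples of norm at most
$R$ that are separable with margin $\gamma$. We show that, suitably scaled, the
hypothesis and the current example span a parallelogram in which one diagonal
gives the direction of the next hypothesis and the other bounds its length. The
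parallelogram law then keeps every hypothesis inside a ball of diameter
$1/\gamma$, and the bound follows. Mistakes and margin violations are handled by
the same one-line inequality.
\end{abstract}

\section{Introduction}
An online linear classifier sees its examples one at a time and must label each
of them before the true label is revealed. The basic guarantee for such a
classifier is a bound on its mistakes that depends neither on the dimension nor
on the number of examples. The model for these guarantees is Novikoff's bound
$(R/\gamma)^2$ for the Perceptron algorithm~\cite{NOV,PERC}, whose proof takes a
few lines.

Later algorithms, such as Aggressive ROMMA~\cite{ROMMA}, ALMA~\cite{ALMA} and
PA~\cite{PA}, vary the step size and also update on correct predictions of low
margin. The \emph{Maximum Cosine Perceptron} (MCP) of Bshouty and
Haddad-Zaknoon belongs to this family, and their main theorem is that it retains
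Novikoff's bound~\cite[Theorem~10]{MCF}. Their proof, the only one we know of,
first establishes a recursion for the cosine of the angle between the hypothesis
and the target. It then substitutes the step size of the MCP and estimates the
resulting quotient of radicals twice, once for mistakes and once for margin
violations.

In this work, we prove the same theorem without the recursion and without either
estimate. We scale the hypothesis to a vector $\vu$ and invert the signed example
in the unit sphere to get a vector $\vb$. Our observation is that the next
hypothesis then has the direction of $\vu+\vb$ and length at most
$\|\vu-\vb\|$. The analysis of an update thereby reduces to the parallelogram law.

The surrounding ideas are known. Our invariant is equivalent to the cosine bound
of~\cite[Lemma~9]{MCF}, and we count the mistakes as that paper does. We write the
invariant in the form used by Li and Long for ROMMA~\cite{ROMMA}, where the length
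of the hypothesis measures the progress. The same inequality defines the
half-space in Haugazeau's projection method; see~\cite[Sect.~4.3]{COMB}. The
scaling of the hypothesis appears, for a different algorithm,
in~\cite[Theorem~7]{MCF}. The proof below uses no result of these works.

The rest of the paper has two parts. Section~\ref{SEC02} fixes the setting and
proves the one inequality we need. In Sect.~\ref{SEC03} we recall the MCP
algorithm, prove its mistake bound and compare the proof with the original one.

\section{The Geometric Framework}
\label{SEC02}
\subsection{Problem Settings}
All norms are Euclidean. Let $S=(\va_0,y_0),\ldots,(\va_k,y_k)$ be a sequence of
examples with $\va_i\in\mathbb{R}^n$ and $y_i\in\{-1,+1\}$. Throughout, $\vw$ is
a unit vector that \emph{separates $S$ with margin} $\gamma>0$. This means that
it labels every example correctly and $|\vw^T\va_i|\geq\gamma$, that is,
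\begin{equation}
y_i(\vw^T\va_i)\geq\gamma\qquad\mbox{for all } 0\leq i\leq k\enspace.
\label{margin}
\end{equation}
In particular, $\va_i\neq\mathbf{0}$. The learner knows neither $\vw$ nor
$\gamma$. On \emph{trial} $i\geq1$ it holds a \emph{hypothesis} $\vw_i$ and
predicts the sign of $\vw_i^T\va_i$. We charge it with a \emph{mistake} whenever
$y_i(\vw_i^T\va_i)\leq0$, and also on trial $0$. Hence, the bound will hold
however ties are broken and whatever is predicted on the first example.

\subsection{The Parallelogram Bound}
Let
\begin{equation}
B=\{\vx\in\mathbb{R}^n:\ \gamma\|\vx\|^2\leq\vw^T\vx\}\enspace.
\label{ball}
\end{equation}
This is the ball that has the segment from $\mathbf{0}$ to $\vw/\gamma$ as a
diameter. Since $\vw^T\vx\leq\|\vx\|$, every $\vx\in B$ satisfies
$\|\vx\|\leq1/\gamma$.

\begin{lemma}
\label{parallelogram}
Let $\vu,\vb\in B$ with $\vu+\vb\neq\mathbf{0}$, and let
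$0\leq\ell\leq\|\vu-\vb\|$. Then the vector of length $\ell$ in the direction of
$\vu+\vb$ lies in $B$.
\end{lemma}
\begin{proof}
By $pq\leq(p^2+q^2)/2$, the parallelogram law and (\ref{ball}),
\begin{equation}
\gamma\ell\,\|\vu+\vb\|
\leq\gamma\,\frac{\|\vu-\vb\|^2+\|\vu+\vb\|^2}{2}
=\gamma\|\vu\|^2+\gamma\|\vb\|^2
\leq\vw^T(\vu+\vb)\enspace.
\label{key}
\end{equation}
Multiplying by $\ell/\|\vu+\vb\|$ gives the claim.
\end{proof}

\section{The Maximum Cosine Perceptron Algorithm}
\label{SEC03}
\subsection{The Mistake Bound}
The algorithm of~\cite{MCF} is shown in Fig.~\ref{alg}. On every update
$\eta_i\leq1/2$, so $\ell_i$ is positive and never decreases. Moreover, $\vw_i$
is a positive combination of signed examples $y_j\va_j$, so $\vw^T\vw_i>0$ by
(\ref{margin}). Thus $\vw_i\neq\mathbf{0}$, and every step is well defined.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
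\vspace*{.1in}
\textbf{The MCP algorithm}
\begin{small}
\renewcommand{\labelenumii}{\theenumi.\arabic{enumii}.}
\begin{enumerate}
\item $\vw_1\gets y_0\va_0$; \ $\ell_1\gets1/\|\va_0\|$.
\item For $i=1,\ldots,k$:
  \begin{enumerate}
  \item If $y_i(\vw_i^T\va_i)\leq\|\vw_i\|/(2\ell_i)$, make the \emph{update}
  \begin{align*}
  \eta_i&\gets\max\left\{0,\ \frac{\ell_i\,y_i(\vw_i^T\va_i)}{\|\vw_i\|}\right\},\\
  \vw_{i+1}&\gets\vw_i+\frac{\|\vw_i\|}{\ell_i\|\va_i\|^2}\,y_i\va_i,\qquad
  \ell_{i+1}\gets\sqrt{\ell_i^2+\frac{1-2\eta_i}{\|\va_i\|^2}}\ .
  \end{align*}
  \item Otherwise, keep $\vw_{i+1}\gets\vw_i$ and $\ell_{i+1}\gets\ell_i$.
  \end{enumerate}
\end{enumerate}
\end{small}
\vspace*{.05in}
\end{minipage}}
\caption{The algorithm of Bshouty and Haddad-Zaknoon.}
\label{alg}
\end{figure}

Define
\begin{equation}
\vu_i=\ell_i\,\frac{\vw_i}{\|\vw_i\|}\qquad\mbox{and}\qquad
\vb_i=\frac{y_i\va_i}{\|\va_i\|^2}\enspace,
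\label{scaling}
\end{equation}
so that $\|\vu_i\|=\ell_i$ and $\|\vb_i\|=1/\|\va_i\|$. In this notation, the
update reads
\begin{align}
\vw_{i+1}&=\frac{\|\vw_i\|}{\ell_i}\,(\vu_i+\vb_i)\enspace,\label{direction}\\
\ell_{i+1}^2&=\|\vu_i\|^2+\|\vb_i\|^2-2\max\{0,\vu_i^T\vb_i\}
\ \leq\ \|\vu_i-\vb_i\|^2\enspace.\label{length}
\end{align}
This is the situation of Lemma~\ref{parallelogram}, and the theorem follows.

\begin{theorem}
\label{main}
Let $S=(\va_0,y_0),\ldots,(\va_k,y_k)$ satisfy $\|\va_i\|\leq R$ for all $i$, and
suppose that a unit vector $\vw$ separates $S$ with margin $\gamma>0$. Then the
number $t$ of mistakes of the MCP algorithm on $S$ is at most $(R/\gamma)^2$.
\end{theorem}
\begin{proof}
Dividing (\ref{margin}) by $\|\va_i\|^2$ shows that every $\vb_i$ lies in $B$.
By induction, so does every $\vu_i$. Indeed, $\vu_1=\vb_0$, the vector $\vu_i$
changes only on an update, and an update keeps it in $B$ by (\ref{direction}),
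(\ref{length}) and Lemma~\ref{parallelogram}.

Now $\ell_1^2\geq1/R^2$, which pays for trial $0$. Each later mistake is an
update with $\eta_i=0$, so it adds $1/\|\va_i\|^2\geq1/R^2$ to $\ell_i^2$, and no
trial decreases $\ell_i^2$. Since $\vu_{k+1}\in B$,
\[
\frac{t}{R^2}\leq\ell_{k+1}^2=\|\vu_{k+1}\|^2\leq\frac{1}{\gamma^2}\enspace.
\qedhere
\]
\end{proof}

\subsection{Relation to the Cosine Bound}
Let $\theta_i$ be the angle between $\vw$ and $\vw_i$. As
$\vw^T\vu_i=\ell_i\cos\theta_i$, the statement $\vu_i\in B$ says that
$\cos\theta_i\geq\gamma\ell_i$. Hence, the proof above also recovers the cosine
bound of~\cite[Lemma~9]{MCF}. There, it is derived from the cosine
recursion~\cite[Lemma~1]{MCF} by an induction with three cases. The last estimate
in the third case is, in our notation,
$\|\vu_i+\vb_i\|\,\|\vu_i-\vb_i\|\leq\|\vu_i\|^2+\|\vb_i\|^2$. Once the two
radicals in that estimate are recognized as the diagonals of a parallelogram, the
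single line (\ref{key}) replaces the recursion and both chains of estimates.

The parallelogram also accounts for the constants of the algorithm. The term
$1-2\eta_i$ comes from expanding $\|\vu_i-\vb_i\|^2$. The update condition, with
its factor $1/2$, is $2\vu_i^T\vb_i\leq\|\vb_i\|^2$, or equivalently
\[
\|\vu_i-\vb_i\|\geq\|\vu_i\|\enspace.
\]
Both sides are distances between points of $B$, so both are lower bounds on its
unknown diameter $1/\gamma$. The MCP therefore updates exactly when the new
example offers a lower bound at least as good as the one it already holds.

\begin{thebibliography}{9}
\bibitem{MCF}
N.~H. Bshouty and C.~A. Haddad-Zaknoon.
The maximum cosine framework for deriving perceptron based linear classifiers.
In \emph{Algorithmic Learning Theory (ALT 2016)}. Results are numbered as in
arXiv:1707.00821.

\bibitem{COMB}
P.~L. Combettes.
The geometry of monotone operator splitting methods.
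arXiv:2310.08443, 2023.

\bibitem{PA}
K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz and Y.~Singer.
Online passive-aggressive algorithms.
\emph{Journal of Machine Learning Research}, 7:551--585, 2006.

\bibitem{ALMA}
C.~Gentile.
A new approximate maximal margin classification algorithm.
\emph{Journal of Machine Learning Research}, 2:213--242, 2001.

\bibitem{ROMMA}
Y.~Li and P.~M. Long.
The relaxed online maximum margin algorithm.
\emph{Machine Learning}, 46:361--387, 2002.

\bibitem{NOV}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata},
volume~12, pages 615--622, 1962.

\bibitem{PERC}
F.~Rosenblatt.
The perceptron: a probabilistic model for information storage and organization
in the brain.
\emph{Psychological Review}, 65:386--408, 1958.
\end{thebibliography}

\end{document}
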